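# On the contraction exponents of lifted Riccati operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time Riccati operator with $n$ states and a non-singular state matrix has $n$ contraction exponents. The smallest determines its exact Lipschitz constant in the Riemannian metric. This paper determines which exponents the composition of $d$ time-varying steps can have when those of the steps are given. For $m$ inputs and state weights of rank at most $p$, the relationship is exactly that between the singular values of a real matrix and those of its $d$ diagonal blocks of size $p\times m$. For $d\ge2$ and unrestricted state weights, this amounts to rank conditions and Horn's inequalities, with the trace identity relaxed to an inequality. One consequence is a complete description of how a strictly contractive Riccati operator can change the relative eigenvalues of two strictly ordered positive definite matrices.

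## I. Introduction

The setting is the time-varying linear-quadratic (LQ) problem

$$\min_{u,x}\ \sum_{k\ge0}x_k'Q_kx_k+u_k'R_ku_k,\qquad x_{k+1}=A_kx_k+B_ku_k,\quad x_0=\xi, \tag{1}$$

with $A_k\in\mathbb R^{n\times n}$ non-singular, $B_k\in\mathbb R^{n\times m}$, $Q_k\succeq0$ and $R_k\succ0$. Cost-to-go matrices are propagated backwards in time by

$$\mathcal R_k(P):=Q_k+A_k'\big(P-PB_k(R_k+B_k'PB_k)^{-1}B_k'P\big)A_k. \tag{2}$$

By a result of Bougerol [2], $\mathcal R_k$ does not expand the Riemannian distance between positive definite matrices. Sun and Cantoni [1] write the lifted operator

$$\tilde{\mathcal R}:=\mathcal R_0\circ\mathcal R_1\circ\cdots\circ\mathcal R_{d-1} \tag{3}$$

in the form (2). They bound its rate of strict contraction when the $d$ steps are jointly controllable and observable. A related block argument for time-invariant filters appears in [3].

When $m<n$, every factor in (3) has Lipschitz constant one, although the composition may contract strongly. The Lipschitz constant therefore misses the contribution of an individual step. A finer measure is the vector of *contraction exponents* $\theta_1\ge\dots\ge\theta_n\ge0$, given by

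$$\sinh^2\theta_i=\lambda_i\big(Q_kA_k^{-1}B_kR_k^{-1}B_k'(A_k')^{-1}\big).$$

These give the best uniform bounds on all singular values of the derivative of $\mathcal R_k$. The question considered here is the following: *given the exponents of the steps, which exponents can the lifted operator have?*

The exponents themselves are not new. The smallest appears in the Birkhoff-type contraction formulas of [4], [5]; see also [6]. The whole vector corresponds to the singular values in Potapov's polar decomposition, as used by Wojtkowski [7]. His inequalities show that the sum of the $j$ smallest exponents is superadditive under composition. A description of all the constraints does not appear to be available.

The analogous question for eigenvalues of sums of symmetric matrices is Horn's problem [8], solved in [9], [10]. Logarithms of singular values of matrix products obey the same constraints [11], [12], and this extends to Riemannian symmetric spaces of non-compact type [13]. Those results concern quantities that are invariant under a compact group. The exponents, by contrast, are invariant under all changes of state coordinates, and fixing them for the steps leaves those of $\tilde{\mathcal R}$ unbounded. The closest result of this kind is Paradan's [14], on symplectic eigenvalues of sums of positive definite matrices. It corresponds to infinitesimal steps of full rank.

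The main result here, Theorem 1, covers finite steps, any number of inputs, and any bound on the rank of $Q_k$. It shows that the question has exactly the same answer as a linear one, concerning the singular values of a matrix and its diagonal blocks. The proof is a continuation argument. It combines the block-triangular structure found in [1, Appendix III] with a version of Horn's observation [8] that critical configurations are reducible.

Section II introduces the exponents. Theorem 1 is proved in Section III, and explicit inequalities are derived in Section IV. Section V contains an example, and Section VI concludes. Longer proofs are in the appendices.

*Notation.* A prime denotes transposition. The Euclidean, induced and Frobenius norms are $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. The real positive semi-definite and positive definite matrices form $\mathbb S^n_+$ and $\mathbb S^n_{++}$. The set $\mathbb R^n_\downarrow$ consists of vectors with non-negative, non-increasing entries. Vectors of real eigenvalues $\lambda(\cdot)$ and singular values $\sigma(\cdot)$ are in non-increasing order. Scalar functions and inequalities apply to vectors entrywise. Finally, $a\doteq b$ means that $a$ and $b$ agree after zero entries are deleted.

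## II. Riccati operator contraction exponents

**Assumption 1.** Every $A_k$ is non-singular.

This assumption, also made in [1], holds throughout. With $W_k:=A_k^{-1}B_kR_k^{-1}B_k'(A_k')^{-1}$, the operator (2) takes the form

$$\mathcal R(P)=Q+\big((A'PA)^{-1}+W\big)^{-1},\qquad P\in\mathbb S^n_{++}. \tag{4}$$

Any map (4) with $Q,W\in\mathbb S_+^n$ and $A$ non-singular is called a *Riccati operator*. The map determines $Q$ and $W$, since $\mathcal R(sI)\to Q$ as $s\to0$ and $(\mathcal R(sI)-Q)^{-1}\to W$ as $s\to\infty$.

**Definition 1.** The contraction exponents $\theta(\mathcal R)\in\mathbb R^n_\downarrow$ of (4) are defined by $\sinh^2\theta(\mathcal R)=\lambda(QW)$.

As in [1, Lemma 1], $\mathcal R(P)=(M_{11}P+M_{12})(M_{21}P+M_{22})^{-1}$ for the symplectic matrix

$$M=\begin{bmatrix}I&Q\\0&I\end{bmatrix}\begin{bmatrix}I&0\\W&I\end{bmatrix}\begin{bmatrix}A'&0\\0&A^{-1}\end{bmatrix}. \tag{5}$$

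Let $J:=\operatorname{diag}(I_n,-I_n)$. A *congruence* is a map $P\mapsto T'PT$ with $T$ non-singular.

**Lemma 1.**

1. Products of matrices of the form (5) have the same form, and they represent the corresponding compositions.
2. The eigenvalues of $MJM^{-1}J$ are $e^{\pm2\theta_i(\mathcal R)}$, $i=1,\dots,n$.
3. Composing $\mathcal R$ on either side with a congruence preserves $\theta(\mathcal R)$ and the ranks of $Q$ and $W$. In this way one can make $A=I$ and $Q,W$ diagonal. If $\theta_n>0$, one can make $A=I$ and $Q=W=\operatorname{diag}(\sinh\theta)$.

The proof is in Appendix A.

The Riemannian distance $\delta(X,Y)=|\log\lambda(XY^{-1})|$ is the path metric on $\mathbb S^n_{++}$ for the norm $\|P^{-1/2}VP^{-1/2}\|_F$ of a tangent vector $V$ at $P$. The derivative of $\mathcal R$ at $P$ is $V\mapsto A_P'VA_P$, where $A_P:=A(I+WA'PA)^{-1}$ is the optimal closed-loop matrix for terminal penalty $P$. In orthonormal coordinates it becomes $V\mapsto L_P'VL_P$, with

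$$L_P:=P^{1/2}A_P\,\mathcal R(P)^{-1/2}.$$

Its singular values are therefore $\sigma_i(L_P)\sigma_j(L_P)$ for $i\le j$.

**Proposition 1.** For every $P\in\mathbb S^n_{++}$, $\sigma(L_P^{-1})\ge e^{\theta(\mathcal R)}$. Equality is approached in all entries at once along a suitable sequence of matrices $P$. In particular, the Lipschitz constant of $\mathcal R$ with respect to $\delta$ is $e^{-2\theta_n(\mathcal R)}$.

This is essentially known [4]–[7]. A proof that covers singular $Q$ and $W$ is given in Appendix B.

## III. Exponents of the lifted operator

**Definition 2.** Let $m,p,d\ge1$. A tuple $(\alpha_0,\dots,\alpha_{d-1},\gamma)$ of vectors in $\mathbb R^n_\downarrow$ is *$(m,p)$-attainable* if there are data for (1), with $n$ states, $m$ inputs and $\operatorname{rank}Q_k\le p$, such that

$$\theta(\mathcal R_k)=\alpha_k\quad(0\le k<d),\qquad\theta(\tilde{\mathcal R})=\gamma .$$

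For $p\ge n$ the state weights are unrestricted.

A time-varying change of state and input coordinates gives $A_k=I_n$ and $R_k=I_m$. By Lemma 1, it changes none of the exponents. In these coordinates, write $Q_k=C_k'C_k$ with $C_k\in\mathbb R^{p\times n}$, and set

$$\Xi:=\begin{bmatrix}C_0\\\vdots\\C_{d-1}\end{bmatrix},\qquad\Gamma:=\begin{bmatrix}B_0&\cdots&B_{d-1}\end{bmatrix},\qquad H:=\Xi\Gamma. \tag{6}$$

Thus $H$ is the product of the $d$-step observability and controllability matrices. Every $H\in\mathbb R^{dp\times dm}$ of rank at most $n$ arises in this way.

Partition any $H\in\mathbb R^{dp\times dm}$ into blocks $H_{kl}\in\mathbb R^{p\times m}$. Let $\Delta$ be its strictly lower block-triangular part, and let $\Upsilon:=H-\Delta$. Since $\Delta'\Upsilon$ is strictly upper block-triangular, $\Lambda:=I-\Delta'\Upsilon$ has determinant one. Define

$$F(H):=(I+\Delta\Delta')^{-1/2}H\Lambda^{-1}(I+\Delta'\Delta)^{1/2}. \tag{7}$$

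This matrix has the same rank as $H$.

**Lemma 2.** For the data in (6),

$$\sinh\theta(\mathcal R_k)\doteq\sigma(H_{kk}),\qquad\sinh\theta(\tilde{\mathcal R})\doteq\sigma(F(H)).$$

Moreover, for every $H$,

$$\det\big(I+F(H)'F(H)\big)=\det(I+\Delta'\Delta)\det(I+\Upsilon'\Upsilon)\ge1+\|H\|_F^2. \tag{8}$$

The proof is in Appendix C.

*Remark 1.* By Lemma 2 and Proposition 1, $\tilde{\mathcal R}$ is a strict contraction precisely when $\operatorname{rank}H=n$. This is the controllability and observability assumption of [1] for the window in question.

The non-linear map in Lemma 2 is now deformed to one built from ordinary singular values. Let $r:=\min(m,p)$ and $\nu:=dr$. For $t\ne0$, set

$$F_t(H):=F(tH)/t,\qquad g_t(s):=\operatorname{arsinh}(ts)/t.$$

Both extend smoothly to $t=0$, with $F_0(H)=H$ and $g_0(s)=s$. Define $\Theta_t:\mathbb R^{dp\times dm}\to\mathbb R^{2\nu}$ by

$$\Theta_t(H):=\Big(g_t(\sigma(H_{00})),\dots,g_t(\sigma(H_{d-1,d-1})),\ g_t(\sigma(F_t(H)))\Big). \tag{9}$$

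This is jointly continuous in $(t,H)$, and $\Theta_t(H)=\Theta_1(tH)/t$ for $t>0$. The map $\Theta_1$ lists the exponents of the steps and of their composition. The map $\Theta_0$ lists the singular values of the diagonal blocks and of the whole matrix.

**Lemma 3.** If $t\in[0,1]$ and $\Theta_t(H)=(\alpha_0,\dots,\alpha_{d-1},\gamma)$, then $\|H\|_F^2\le e^{|\gamma|^2}-1$.

*Proof.* For $t=0$, $\|H\|_F=|\gamma|$. For $t>0$, apply (8) to $tH$ to obtain

$$1+t^2\|H\|_F^2\le\prod_i\cosh^2(t\gamma_i)\le e^{t^2|\gamma|^2}\le1+t^2\big(e^{|\gamma|^2}-1\big).\qquad\square$$

Let $\mathcal E:=\{-1,0,1\}^{2\nu}\setminus\{0\}$. Call $y\in\mathbb R^{2\nu}$ *generic* if $\epsilon'y\ne0$ for all $\epsilon\in\mathcal E$. The entries of a generic vector are non-zero and distinct. The next lemma is the key step. It confines the critical values of all the maps $\Theta_t$ to one family of hyperplanes, which does not depend on $t$.

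**Lemma 4.** If $t\in[0,1]$ and $\Theta_t(H)$ is generic, then (9) is jointly smooth near $(t,H)$, and its derivative with respect to $H$ is surjective.

**Lemma 5.** Let $d\ge2$ and $t\in\{0,1\}$. Then $\Theta_t(H)$ is generic for a dense set of matrices $H$.

These two lemmas are proved in Appendices D and E.

**Theorem 1.** Let $m,p,d\ge1$ and $\alpha_0,\dots,\alpha_{d-1},\gamma\in\mathbb R^n_\downarrow$. The tuple is $(m,p)$-attainable if and only if there is $K\in\mathbb R^{dp\times dm}$, partitioned into $p\times m$ blocks, such that

$$\sigma(K_{kk})\doteq\alpha_k\quad(0\le k<d),\qquad\sigma(K)\doteq\gamma. \tag{10}$$

If this holds and $\gamma_n>0$, the steps can be chosen so that $\tilde{\mathcal R}$ is any prescribed Riccati operator with exponents $\gamma$.

*Proof.* The main claim is that $\Theta_0$ and $\Theta_1$ have the same image. For $d=1$ this is clear, since $F(H)=H$. Let $d\ge2$, fix a generic $y$, and consider

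$$\mathcal T:=\{t\in[0,1]:\Theta_t(H)=y\text{ for some }H\}.$$

By Lemma 4 and the implicit function theorem, $\mathcal T$ is open in $[0,1]$. By Lemma 3 and continuity, it is closed. Hence it is empty or all of $[0,1]$, and the two images contain the same generic points. Both images are closed, again by Lemma 3. By Lemma 5, each is the closure of its generic points. This proves the claim.

Suppose the tuple is attainable. By Lemma 2, it agrees with $\Theta_1(H)$ up to zero entries, for $H$ in (6). Any $K$ with $\Theta_0(K)=\Theta_1(H)$ satisfies (10).

Conversely, given $K$, choose $H$ with $\Theta_1(H)=\Theta_0(K)$. Then $\operatorname{rank}H=\operatorname{rank}F(H)=\operatorname{rank}K\le n$. So $H$ factors as in (6), and Lemma 2 shows that these data attain the tuple.

Finally, if $\gamma_n>0$, any two Riccati operators with exponents $\gamma$ differ by congruences, by Lemma 1. These can be absorbed into the first and last steps. $\square$

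*Remark 2.* In particular, the attainable set is a cone. Whatever relationship between exponents is possible for very weak steps is also possible, after rescaling, for arbitrarily strong ones.

## IV. Explicit inequalities

Say that $\gamma$ *dominates* $(\alpha_0,\dots,\alpha_{d-1})$ if there are $S,S_0,\dots,S_{d-1}\in\mathbb S^n_+$ with

$$\lambda(S)=\gamma,\qquad\lambda(S_k)=\alpha_k,\qquad S\succeq S_0+\dots+S_{d-1}. \tag{11}$$

By the theorem of Friedland and Fulton [15], [16], applied to $-S$ and $-S_k$, this is equivalent to the Horn inequalities

$$\sum_{i\in\mathcal I}\gamma_{n+1-i}\ \ge\ \sum_{k=0}^{d-1}\sum_{i\in\mathcal I_k}\alpha_{k,n+1-i}. \tag{12}$$

The index sets are described as follows. A set $\{i_1<\dots<i_j\}\subset\{1,\dots,n\}$ is associated with the Schur function of the partition $(i_j-j,\dots,i_1-1)$. Then (12) is imposed for all sets of a common size $j\in\{1,\dots,n\}$ such that the Schur function of $\mathcal I$ occurs in the product of those of the $\mathcal I_k$. The case $j=n$ is the trace inequality. The choice $\mathcal I=\mathcal I_k=\{1,\dots,j\}$ gives the inequalities from [7].

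**Theorem 2.** Let $d\ge2$, with $m$ inputs and unrestricted state weights. A tuple $(\alpha_0,\dots,\alpha_{d-1},\gamma)$ is attainable if and only if both of the following hold:

1. Each $\alpha_k$ has at most $m$ non-zero entries, and $\gamma$ has at most $dm$.
2. The vector $\gamma$ dominates $(\alpha_0,\dots,\alpha_{d-1})$.

The proof, in Appendix F, solves the linear problem (10). For $m\ge n$ and positive exponents, that linear problem is a real form of the one in [14], and the inequalities agree.

*Remark 3.* Suppose $d\ge2$, $dm\ge n$, and each $\alpha_k$ has at most $m$ non-zero entries. Then $\gamma=\sum_k\alpha_k+(s,\dots,s)$ is attainable for every $s\ge0$. So the lifted Lipschitz constant can be any positive number up to the product of those of the steps. The further constraints tie it to the other lifted exponents.

**Corollary 1.** Let $m=1$ and $d\ge2$, so that each step has at most one non-zero exponent. List the leading exponents of the steps as $a_1\ge\dots\ge a_d$. Let $\gamma$ have at most $d$ non-zero entries, and add or delete zeros to give it length $d$.

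1. With unrestricted state weights, $\gamma$ is attainable if and only if
$$\sum_{i\le j}\gamma_i\ge\sum_{i\le j}a_i,\qquad j=1,\dots,d. \tag{13}$$
2. With $\operatorname{rank}Q_k\le1$, it is attainable if and only if (13) holds and
$$\gamma_1+\dots+\gamma_{d-1}-\gamma_d\ \ge\ a_1+\dots+a_{d-1}-a_d. \tag{14}$$

*Proof.* In (11), the sum of any $j$ of the $S_k$ has rank at most $j$ and is bounded by $S$. Its trace is thus at most $\gamma_1+\dots+\gamma_j$, which gives (13).

Conversely, assume (13). Lower the entries of $\gamma$ towards zero, starting from the last, until their sum is $\sum_ia_i$. The resulting vector $\gamma^*$ majorizes $a$. By the Schur–Horn theorem, there is a matrix in $\mathbb S^d_+$ with diagonal $a$ and eigenvalues $\gamma^*$. It has rank at most $n$, so it is the Gram matrix of vectors $v_k\in\mathbb R^n$. Take $S_k=v_kv_k'$, and obtain $S$ by raising the eigenvalues of $\sum_kS_k$ to $\gamma$. Theorem 2 gives part 1.

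By the Thompson–Sing theorem [17], [18], (13) and (14) are necessary and sufficient for a real $d\times d$ matrix to exist with singular values $\gamma$ and diagonal entries of magnitudes $a_i$. Theorem 1 gives part 2. $\square$

Theorem 2 also governs the distance between two ordered solutions of the Riccati recursion. For $0\prec X\prec Y$, define

$$\ell(X,Y):=-\log\lambda(XY^{-1}),\qquad\beta(X,Y):=-\tfrac12\log\tanh\big(\ell(X,Y)/4\big).$$

Then $\delta(X,Y)=|\ell(X,Y)|$, $\beta(X,Y)\in\mathbb R^n_\downarrow$, and $\tanh^2\beta(X,Y)=\lambda(XY^{-1})$.

**Corollary 2.** Let $\mathcal R$ be a Riccati operator with exponents $\theta$.

1. If $0\prec X\prec Y$, then $\beta(\mathcal R(X),\mathcal R(Y))$ dominates $(\theta,\beta(X,Y))$.
2. Suppose $\theta_n>0$. If $b,c\in\mathbb R^n_\downarrow$, $b_n>0$, and $c$ dominates $(\theta,b)$, then there are $0\prec X\prec Y$ with $\beta(X,Y)=b$ and $\beta(\mathcal R(X),\mathcal R(Y))=c$.

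*Proof.* Let $\mathcal S$ be a strictly contractive operator of the form (4). The limits of $\mathcal S(sI)$ as $s\to0$ and $s\to\infty$ are $X=Q$ and $Y=Q+W^{-1}$. It follows that $\theta(\mathcal S)=\beta(X,Y)$, and every pair $0\prec X\prec Y$ arises in this way.

The composition $\mathcal R\circ\mathcal S$ is strictly contractive, with limits $\mathcal R(X)$ and $\mathcal R(Y)$. Its exponents are therefore $\beta(\mathcal R(X),\mathcal R(Y))$. Theorem 2, with $d=2$ and $m=n$, gives part 1. It also gives part 2 for some operator with exponents $\theta$. By Lemma 1, that operator differs from $\mathcal R$ by congruences, which preserve $\beta$. $\square$

For instance, write $\ell$ and $\ell^+$ for the vectors before and after $\mathcal R$ is applied. Weyl's inequality and the trace inequality in (11) give

$$\tanh\frac{\ell_i^+}{4}\le e^{-2\theta_n}\tanh\frac{\ell_i}{4},\qquad\prod_i\tanh\frac{\ell_i^+}{4}\le e^{-2(\theta_1+\dots+\theta_n)}\prod_i\tanh\frac{\ell_i}{4}. \tag{15}$$

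The second factor is below one whenever $QW\ne0$, even if $\mathcal R$ is not a strict contraction.

## V. Example

The case $n=d=2$, $m=p=1$ permits a direct check of Theorem 1. Let the two steps have leading exponents $a\ge b$. Up to signs that can be absorbed into the $C_k$,

$$H=\begin{bmatrix}\sinh a&u\\v&\sinh b\end{bmatrix}.$$

By (7), $\sinh\gamma_1\sinh\gamma_2=|\det H|$. Together with (8), this gives

$$\cosh(\gamma_1\pm\gamma_2)=\sqrt{(1+v^2)(\cosh^2a\cosh^2b+u^2)}\ \pm\ |\sinh a\sinh b-uv|.$$

For a fixed product $uv$, the square root takes exactly the values from $\cosh a\cosh b+|uv|$ upwards. Hence

$$\gamma_1+\gamma_2\ge a+b,\qquad\gamma_1-\gamma_2\ge a-b.$$

Every such $\gamma\in\mathbb R^2_\downarrow$ is reached with $uv=\sinh a\sinh b-\sinh\gamma_1\sinh\gamma_2$. This agrees with Corollary 1.

In particular, with rank-one weights, two single-input steps of unequal strength never lift to an operator with $\gamma_1=\gamma_2$. A weight of rank two removes this obstruction. Take $A_k=I_2$, $R_k=1$, $B_0=(1,0)'$, $B_1=(0,1)'$, and

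$$Q_0=\operatorname{diag}(\sinh^2a,\ \sinh^2a-\sinh^2b),\qquad Q_1=\operatorname{diag}(0,\ \sinh^2b).$$

The steps again have leading exponents $a$ and $b$, but now $\gamma=(a,a)$.

Finally, the numerical example in [1] has, at $k=0$,

$$A_0=\begin{bmatrix}5&3\\2&1\end{bmatrix},\quad B_0=\begin{bmatrix}2\\3\end{bmatrix},\quad Q_0=\begin{bmatrix}10&4\\4&7\end{bmatrix},\quad R_0=5.$$

Here $\sinh^2\theta_1=721/5$ and $\theta_2=0$, so this step has Lipschitz constant one. By (15), it nevertheless divides $\tanh(\ell_1/4)\tanh(\ell_2/4)$ by at least $e^{2\theta_1}>578$ for every strictly ordered pair.

## VI. Conclusion

For non-singular state matrices, the contraction exponents of Riccati steps and of their composition are related exactly as the singular values of diagonal blocks and of the whole matrix. This yields complete lists of inequalities for unrestricted state weights, and for single-input steps with rank-one weights. The argument establishes the existence of steps with prescribed exponents, but it gives no closed formula for them. Singular state matrices, for which some exponents should be regarded as infinite, are not covered.

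## Appendix A. Proof of Lemma 1

Write the factors in (5) as $\mathsf U(Q)$, $\mathsf L(W)$ and $\mathsf D(A)$. Direct multiplication gives

$$\mathsf D(A)\mathsf U(Q)=\mathsf U(A'QA)\mathsf D(A),\qquad\mathsf D(A)\mathsf L(W)=\mathsf L\big(A^{-1}W(A')^{-1}\big)\mathsf D(A),$$

$$\mathsf L(W)\mathsf U(Q)=\mathsf U\big(Q(I+WQ)^{-1}\big)\,\mathsf L(W+WQW)\,\mathsf D\big((I+WQ)^{-1}\big).$$

These identities reorder any product into the form (5), with positive semi-definite weights. Linear fractional maps compose by matrix multiplication, which proves part 1.

For part 2, $MJM^{-1}J=\mathsf U(Q)\mathsf L(2W)\mathsf U(Q)$. Its characteristic polynomial is

$$\det\big(z\mathsf U(-2Q)-\mathsf L(2W)\big)=\det\big((z-1)^2I-4zQW\big)=\prod_i(z-e^{2\theta_i})(z-e^{-2\theta_i}).$$

For part 3, a congruence of the argument changes only $A$, to $TA$. A congruence of the value changes $(A,Q,W)$ to $(AT,\,T'QT,\,T^{-1}W(T')^{-1})$. Any two positive semi-definite matrices can be made diagonal in this way [19, Theorem 3.22]. If both are definite, a further diagonal scaling makes them equal. $\square$

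## Appendix B. Proof of Proposition 1

Congruences multiply $L_P$ by orthogonal matrices, so assume $A=I$. Put $x=(I+WP)z$. The numbers $\sigma_i(L_P^{-1})^2$ are the Courant–Fischer values of

$$\frac{x'\mathcal R(P)x}{z'Pz}=\frac{x'Qx+z'Pz+z'PWPz}{z'Pz}. \tag{16}$$

This quotient is at least one, which settles the indices with $\theta_i=0$.

Now let $s:=\sinh\theta_i>0$. Take $x=W^{1/2}v$, with $v$ in the span of the leading $i$ eigenvectors of $W^{1/2}QW^{1/2}$. Such $x$ form an $i$-dimensional space, on which $x'Qx\ge s^2|v|^2$. Normalize $z'Pz=1$, and set $w:=z'PWPz$. By the Cauchy–Schwarz inequality,

$$(1+w)^2=(x'Pz)^2\le|v|^2w.$$

Hence $w>0$, and (16) is at least

$$1+w+\frac{s^2(1+w)^2}{w}=1+2s^2+(1+s^2)w+\frac{s^2}{w}\ge\big(s+\sqrt{1+s^2}\big)^2=e^{2\theta_i}.$$

This proves the inequality.

For sharpness, take $Q$, $W$ and $P$ diagonal. In each coordinate, (16) is the scalar $Q(1+WP)^2/P+1+WP$. Its infimum over $P>0$ is $e^{2\theta}$, where $\sinh^2\theta=QW$. This includes the case $QW=0$.

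Finally, $\delta$ is a Riemannian path metric, so the Lipschitz constant is $\sup_P\sigma_1(L_P)^2=e^{-2\theta_n}$. $\square$

## Appendix C. Proof of Lemma 2

The first relation holds because $\lambda(C_k'C_kB_kB_k')\doteq\sigma(C_kB_k)^2$. By dynamic programming,

$$\xi'\tilde{\mathcal R}(P)\xi=\min_u\ |\Xi\xi+\Delta u|^2+|u|^2+(\xi+\Gamma u)'P(\xi+\Gamma u).$$

Completing the square, as in [1, Section III], shows that $\tilde{\mathcal R}$ has the form (2) with

$$\tilde R=I+\Delta'\Delta,\quad\tilde Q=\Xi'(I+\Delta\Delta')^{-1}\Xi,\quad\tilde A=I-\Gamma\tilde R^{-1}\Delta'\Xi,\quad\tilde B=\Gamma.$$

Since $\tilde R-\Delta'H=\Lambda$, one has $\det\tilde A=\det(\tilde R^{-1}\Lambda)\ne0$ and $\tilde A\Gamma=\Gamma\tilde R^{-1}\Lambda$. Thus $\tilde A^{-1}\Gamma=\Gamma\Lambda^{-1}\tilde R$, and

$$\tilde W=\Gamma\Lambda^{-1}\tilde R(\Lambda')^{-1}\Gamma'.$$

Cyclic permutation of the factors gives $\lambda(\tilde Q\tilde W)\doteq\lambda(FF')$, where $F=F(H)$. This is the second relation.

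For (8), the first factor in

$$\begin{bmatrix}\tilde R^{-1/2}&\tilde R^{-1/2}\Delta'\\(I+\Delta\Delta')^{-1/2}\Delta&-(I+\Delta\Delta')^{-1/2}\end{bmatrix}\begin{bmatrix}I\\-\Upsilon\end{bmatrix}=\begin{bmatrix}I\\F\end{bmatrix}\tilde R^{-1/2}\Lambda$$

is orthogonal. Taking Gram determinants and using $\det\Lambda=1$ gives the identity. The inequality follows from $\det(I+X'X)\ge1+\|X\|_F^2$ and $\|H\|_F^2=\|\Delta\|_F^2+\|\Upsilon\|_F^2$. $\square$

## Appendix D. Proof of Lemma 4

All singular values in (9) are positive and simple, which gives smoothness. Denote the entries of $\Theta_t$ by $\alpha_{kj}$ and $\gamma_i$. Suppose their differentials at $H$ satisfy

$$\sum_ic_i\,\mathrm d\gamma_i=\sum_{k,j}b_{kj}\,\mathrm d\alpha_{kj}. \tag{17}$$

It must be shown that all coefficients vanish. The $\alpha_{kj}$ can be varied independently through the diagonal blocks, so it suffices to show $c=0$. By scaling, only $t=0$ and $t=1$ need be considered.

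*The case $t=0$.* Let $u_i,v_i$ be the singular vectors of $H$. Let $u_{kj},v_{kj}$ be those of $H_{kk}$, padded with zeros. Each of these four families is orthonormal. Equation (17) says that

$$Z:=\sum_ic_iu_iv_i'=\sum_{k,j}b_{kj}u_{kj}v_{kj}'.$$

If $c\ne0$, scale so that $\|Z\|_2=1$. The limit of $(ZZ')^lZ$ as $l\to\infty$ is then

$$\sum_i\epsilon_iu_iv_i'=\sum_{k,j}\epsilon_{kj}u_{kj}v_{kj}',$$

with coefficients in $\{-1,0,1\}$, not all zero. The Frobenius inner product with $H$ gives $\sum\epsilon_i\gamma_i=\sum\epsilon_{kj}\alpha_{kj}$. This contradicts genericity.

*The case $t=1$.* Since $\operatorname{rank}H=\nu$, factor $H$ as in (6) with $\nu$ states. Let $M_k$ be the matrix (5) of step $k$, and define

$$N_k:=M_0\cdots M_{k-1},\qquad J_k:=N_kJN_k^{-1},\qquad T_k:=J_{k+1}J_k,$$

with $N_0=I$. Each $J_k$ is an involution, so

$$T:=J_dJ_0=T_{d-1}\cdots T_0. \tag{18}$$

The matrix $T_k$ is similar to $M_kJM_k^{-1}J$. By Lemmas 1 and 2, its eigenvalues other than one are $e^{\pm2\alpha_{kj}}$, each simple. Likewise, $T$ has the $2\nu$ simple eigenvalues $e^{\pm2\gamma_i}$. Let $E_i^\pm$ be their spectral projectors, and set

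$$Z:=\sum_ic_i(E_i^+-E_i^-).$$

Since $T$ is symplectic, $T-T^{-1}$ is Hamiltonian. The matrix $Z$ is an odd real polynomial in $T-T^{-1}$, so it is Hamiltonian too. Conjugation by $J_0$ or $J_d$ inverts $T$, and therefore exchanges $E_i^+$ and $E_i^-$. Thus $Z$ anticommutes with $J_0$ and $J_d$.

It also anticommutes with the other $J_k$. To see this, fix $0<k<d$ and $X\in\mathbb R^{\nu\times\nu}$. For all $l\ge k$, replace

$$C_l\ \text{ by }\ C_le^{sX'},\qquad B_l\ \text{ by }\ e^{-sX'}B_l.$$

This defines a smooth curve $H(s)$ with constant diagonal blocks. Along it, $M_l$ becomes $e^{s\hat X}M_le^{-s\hat X}$ for $l\ge k$, where $\hat X:=\operatorname{diag}(X,-X')$. As $\hat X$ commutes with $J$,

$$J_d(s)=e^{sY}J_de^{-sY},\qquad Y:=N_k\hat XN_k^{-1}.$$

At $s=0$ this gives $\dot TT^{-1}=Y-J_dYJ_d$. The perturbation formula for a simple eigenvalue yields

$$2\dot\gamma_i=\operatorname{tr}\big(E_i^+\dot TT^{-1}\big)=\operatorname{tr}\big((E_i^+-E_i^-)Y\big).$$

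The $\alpha_{kj}$ are constant along the curve, so (17) implies $\operatorname{tr}(ZY)=0$.

The Hamiltonian matrix $N_k^{-1}ZN_k$ has diagonal blocks $Z_{11}$ and $-Z_{11}'$, and $\operatorname{tr}(ZY)=2\operatorname{tr}(Z_{11}X)$. Since $X$ is arbitrary, $Z_{11}=0$. This means that $Z$ anticommutes with $J_k$.

It follows that $Z$ commutes with every $T_k$. Suppose $c\ne0$, and let $\mathcal V$ be the eigenspace of $Z$ for an eigenvalue $\kappa\ne0$. Each $T_k$ leaves $\mathcal V$ invariant, so (18) gives

$$\det(T|_{\mathcal V})=\prod_k\det(T_k|_{\mathcal V}).$$

The $k$th factor is the product of some of the eigenvalues of $T_k$, each used at most as often as its multiplicity. Taking logarithms,

$$\sum_{i:\,c_i=\kappa}\gamma_i-\sum_{i:\,c_i=-\kappa}\gamma_i=\sum_{k,j}\epsilon_{kj}\alpha_{kj},\qquad\epsilon_{kj}\in\{-1,0,1\}.$$

The left-hand side contains at least one term, which contradicts genericity. Hence $c=0$. $\square$

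## Appendix E. Proof of Lemma 5

Define

$$\Pi_0(H):=\prod_{\epsilon\in\mathcal E}\epsilon'\Theta_0(H),\qquad\Pi_1(H):=\prod_{\epsilon\in\mathcal E}\big(e^{2\epsilon'\Theta_1(H)}-1\big).$$

Then $y=\Theta_t(H)$ is generic exactly when $\Pi_t(H)\ne0$. Both products are invariant under permutations and sign changes of the entries of $y$.

Thus $\Pi_0$ is a symmetric polynomial in the $y_j^2$, and so a polynomial in $H$. Similarly, $\Pi_1$ is a symmetric polynomial in the numbers $e^{2y_j}+e^{-2y_j}=2+4\sinh^2y_j$. It is therefore a polynomial in the power sums

$$\sum_j\sinh^{2l}y_j=\sum_k\operatorname{tr}\big[(H_{kk}'H_{kk})^l\big]+\operatorname{tr}\big[(F(H)'F(H))^l\big],\qquad l\ge1,$$

which are real analytic in $H$. It remains to show that neither function vanishes identically.

Let $D$ be block diagonal with singular values $1,2,4,\dots,2^{\nu-1}$. No non-trivial combination of these numbers with coefficients in $\{-1,0,1\}$ vanishes. Shift the block rows of $D$ cyclically to obtain $D^*$. This matrix has the same singular values, and its diagonal blocks are zero because $d\ge2$.

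Take $H=D^*+\eta D$ and $\epsilon\in\mathcal E$. If the last $\nu$ entries of $\epsilon$ are not all zero, then $\epsilon'\Theta_0(H)$ has a non-zero limit as $\eta\to0$. Otherwise, it is a non-zero multiple of $\eta$. So $\Theta_0(H)$ is generic for small $\eta>0$. By continuity, $\Theta_1(tH)=t\,\Theta_t(H)$ is then generic for small $t>0$. $\square$

## Appendix F. Proof of Theorem 2

By Theorem 1, attainability is equivalent to the solvability of (10) for any one value of $p\ge n$.

*Necessity.* Condition 1 is clear from the sizes of $K$ and its blocks. A singular value decomposition gives a factorization $K=\Xi\Gamma$ as in (6), with

$$\Xi'\Xi=\Gamma\Gamma'=S:=\operatorname{diag}(\gamma).$$

The matrices $\hat S_k:=\frac12(C_k'C_k+B_kB_k')$ sum to $S$. The Bhatia–Kittaneh inequality [20] states that $\sigma_j(C_kB_k)\le\lambda_j(\hat S_k)$. Lowering the eigenvalues of $\hat S_k$ to $\alpha_k$ therefore gives (11).

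*Sufficiency for $m\ge n$.* Given (11), consider all families $X_k,Y_k\in\mathbb S^n_+$ with

$$\sum_kX_k=\sum_kY_k=S,\qquad\lambda(X_kY_k)\ge\alpha_k^2. \tag{19}$$

They form a compact set. It contains the family with $X_k=Y_k=S_k$ for $k\ge1$ and $X_0=Y_0=S-\sum_{k\ge1}S_k$. Choose a member that maximizes $\operatorname{tr}(Y_0-X_0)$.

Two facts are needed. First, $\lambda(XY)$ is monotone in each of $X,Y\in\mathbb S^n_+$. Second, if $\mu:=\lambda(XY)\ge\alpha^2$ with $\alpha\in\mathbb R^n_\downarrow$, there is $0\preceq\bar X\preceq X$ with $\lambda(\bar XY)=\alpha^2$. Indeed, write $X^{1/2}YX^{1/2}=O\operatorname{diag}(\mu)O'$ with $O$ orthogonal, and take

$$\bar X=X^{1/2}O\operatorname{diag}(\alpha_j^2/\mu_j)O'X^{1/2},\qquad 0/0:=1.$$

The same holds with the roles of $X$ and $Y$ exchanged.

If $\lambda(X_0Y_0)\ne\alpha_0^2$, reduce $X_0$ in this way and add the difference to $X_1$. If $\lambda(X_kY_k)\ne\alpha_k^2$ for some $k\ge1$, reduce $Y_k$ and add the difference to $Y_0$. Either change preserves (19) and strictly increases the objective. So the maximizer has $\lambda(X_kY_k)=\alpha_k^2$ for every $k$.

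The matrix with $n\times n$ blocks $K_{kl}=X_k^{1/2}Y_l^{1/2}$ now satisfies (10), since $\sigma(K)^2\doteq\lambda(S^2)$. For $m>n$, append zero columns to each block.

*Sufficiency for $m<n$.* The following theorem of O'Shea and Sjamaar [21] is used; see also [22].

> Let $G\subset\tilde G$ be the identity components of real algebraic matrix groups that are closed under transposition, with complexifications $G_{\mathbb C}\subset\tilde G_{\mathbb C}$. Let $\pi$ be the orthogonal projection of the Lie algebra of $\tilde G_{\mathbb C}$ onto that of $G_{\mathbb C}$. Let $X$ and $\tilde X$ be symmetric matrices in the Lie algebras of $G$ and $\tilde G$. If $X=\pi(V\tilde XV^{-1})$ for a unitary $V\in\tilde G_{\mathbb C}$, then the same holds for an orthogonal $V\in\tilde G$.

Set $p:=2n+1-m$, so that $p>n>m$. Take $\tilde G=SO_0(dp,dm)$ and $G=SO_0(p,m)^d$. The symmetric elements of the Lie algebra of $\tilde G$ are

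$$\begin{bmatrix}0&K\\K'&0\end{bmatrix},\qquad K\in\mathbb R^{dp\times dm},$$

and $\pi$ retains the diagonal blocks $K_{kk}$. By condition 1, one can choose $\tilde X$ with $\sigma(K)\doteq\gamma$, and $X$ with blocks whose singular values are $\alpha_k$, up to zeros. Orthogonal elements of $\tilde G$ preserve $\sigma(K)$. An orthogonal $V$ as in the theorem therefore yields (10).

It remains to find a unitary $V$. Conjugation by $\operatorname{diag}(I_{dp},\mathrm iI_{dm})$ identifies the unitary elements of $\tilde G_{\mathbb C}$ with $SO(d(2n+1))$, and those of $G_{\mathbb C}$ with $SO(2n+1)^d$. It turns the matrix above into

$$\mathrm i\begin{bmatrix}0&K\\-K'&0\end{bmatrix}.$$

Because $p>m$, the skew-symmetric matrices representing $\tilde X$ and the blocks of $X$ are singular. Their orbits under the special orthogonal groups are thus determined by their eigenvalues.

Consequently, it suffices to find a real skew-symmetric matrix of order $d(2n+1)$ with eigenvalues $\pm\mathrm i\gamma$, whose diagonal blocks of order $2n+1$ have eigenvalues $\pm\mathrm i\alpha_k$, all up to zeros. Let $K^*$ be the matrix with $n\times n$ blocks constructed in the case $m=n$. The matrix with $(k,l)$ block

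$$\begin{bmatrix}0&K^*_{kl}&0\\-(K^*_{lk})'&0&0\\0&0&0\end{bmatrix}\in\mathbb R^{(2n+1)\times(2n+1)}$$

has these properties. $\square$
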